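# An Upper Bound of Optimal Worst-Case Order on the Stability Radius of Multicriteria Quadratic Boolean Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stability radius of the Pareto set of a Boolean problem with $n$ variables and $m$ quadratic criteria. Perturbations are measured by the $l_p$ norm within each criterion and by the $l_q$ norm across criteria. The bounds of Emelichev and Nikulin place the radius between an explicit number $\phi$ and $n^{2/p}m^{1/q}\phi$. We give an upper bound that never exceeds theirs and is at most $3n^{\theta}m^{1/q}\phi$, where $\theta=1/p$ for $p\le 2$ and $\theta=2(p-1)/p^2$ for $p\ge2$. For all $n,m,p,q$ we determine the largest possible ratio of the radius to $\phi$ up to an absolute constant factor. For $m\le n$ it has order $n^{\theta}m^{1/q}$, even among unconstrained problems. Its exact asymptotics are found for $m=1$, and for $2<p<\infty$ when $\log m=o(n^{1/p}\log n)$.

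**Keywords:** quadratic Boolean programming, multicriteria optimization, Pareto set, stability radius, Hölder norms, attainable bounds

## 1 Introduction

The stability radius of a multicriteria discrete problem measures how far its coefficients can move before a new efficient solution appears. Formulae and bounds for radii of this kind are known for linear Boolean problems [1–3] and for maximum cut problems [4, 5]. Related work treats a single efficient solution [6], the extremum solutions of quadratic problems [7], and scalar linear problems with random costs [8].

For the Pareto set of a problem with $n$ Boolean variables and $m$ quadratic criteria, the strongest result known to us is due to Emelichev and Nikulin [9]. Their lower bound $\phi$ comes from comparing solutions in pairs, and their upper bound guarantees that the radius is at most $n^{2/p}m^{1/q}\phi$. The factor $n^{2/p}$ arises because all $n^2$ coefficients of a criterion are perturbed by the same absolute amount. For a linear criterion with $N$ coefficients, the corresponding factor $N^{1/p}$ is unavoidable: take the zero vector and the unit vectors as feasible solutions, and set all coefficients to $-1$. An improvement must therefore use the quadratic structure.

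In this paper we obtain such an improvement and show that its order is optimal. Put

$$\alpha=\max\Big\{0,\,1-\frac2p\Big\},\qquad \theta=\frac{1+\alpha}{p}=\begin{cases}1/p & \text{if } 1\le p\le 2,\\ 2(p-1)/p^2 & \text{if } 2\le p\le\infty,\end{cases}$$

where $\alpha=1$ and $\theta=0$ for $p=\infty$. Theorem 1 gives an upper bound that is never larger than that of [9] and is at most $3n^\theta m^{1/q}\phi$. Since $\theta<2/p$, this lowers the exponent of $n$ for every finite $p$. In the Euclidean case, for instance, the factor $n$ becomes $3\sqrt n$.

Theorem 2 determines the worst-case ratio of the radius to $\phi$ up to an absolute constant factor, for all values of the four parameters. Theorem 3 gives the leading constant when $m=1$, and when $2<p<\infty$ and $\log m=o(n^{1/p}\log n)$.

The sign pattern of our perturbations and the argument that produces a new efficient solution follow [9]. The new ingredients are weights adapted to the matrices $xx^T$ and the matching examples. These examples use the standard encoding of constraints by quadratic penalties (see e.g. [10]).

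## 2 Problem statement and notation

Let $N_m=\{1,\dots,m\}$, $\mathbf E^n=\{0,1\}^n$, and let $X\subseteq\mathbf E^n$, $|X|>1$, be the feasible set. A matrix $A\in\mathbf R^{n\times n\times m}$ with cuts $A_k\in\mathbf R^{n\times n}$ defines the criteria

$$f_k(x,A_k)=x^TA_kx\to\min_{x\in X},\qquad k\in N_m .$$

We write $\tilde x=xx^T$, denote the entrywise inner product by $\langle\cdot,\cdot\rangle$, and put

$$g_k(x,x',A_k)=f_k(x,A_k)-f_k(x',A_k)=\langle A_k,\tilde x-\tilde x'\rangle .$$

In [9] this difference is also written as $(x-x')^TA_k(x-x')$. The two expressions differ in general, and we use only the one displayed above.

A solution $x'$ *dominates* $x$ if $g_k(x,x',A_k)\ge0$ for all $k$, with at least one strict inequality. The problem $Z_m(A)$ asks for the *Pareto set* $P_m(A)$ of undominated, or *efficient*, solutions. It is *non-trivial* if $P_m(A)\ne X$. For $x\in X\setminus P_m(A)$, let $P_m(x,A)$ be the set of efficient solutions that dominate $x$. This set is nonempty because $X$ is finite.

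Let $p,q\in[1,\infty]$ and $1/p+1/p^*=1$, with $1/\infty=0$. Norms of $n\times n$ matrices are entrywise, and

$$\|A\|_{pq}=\big\|(\|A_1\|_p,\dots,\|A_m\|_p)\big\|_q .$$

Hölder's inequality gives

$$|g_k(x,x',A_k)|\le\|A_k\|_p\,\|\tilde x-\tilde x'\|_{p^*}. \tag{1}$$

The *stability radius* of a non-trivial problem is

$$\rho=\rho_m(p,q)=\inf\{\|A'\|_{pq}:\ P_m(A+A')\not\subseteq P_m(A)\}.$$

Equivalently, it is the supremum of the numbers $\varepsilon\ge0$ such that no perturbation of norm less than $\varepsilon$ creates a new efficient solution.

For a finite family of nonnegative numbers, $\|\cdot\|_{q,m}$ denotes the $l_q$ norm of its $m$ largest members, or of all of them if there are fewer than $m$. It is monotone in each member and is at most $m^{1/q}$ times the largest member.

For an entrywise nonnegative matrix $W=[w_{ij}]\in\mathbf R^{n\times n}$ and distinct $x,x'\in\mathbf E^n$, put

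$$\omega_W=\omega_W(x,x')=\sum_{i,j\in N_n}w_{ij}\,|x_ix_j-x_i'x_j'| .$$

We call $W$ a *weight matrix* if its diagonal is positive. In that case $\omega_W>0$.

Three matrices will be used: the identity $I$, the all-ones matrix $J$, and the 0–1 matrix $C(x)$ that has a one at $(i,j)$ exactly when $x_i=1$ or $x_j=1$. To a pair $x\ne x'$ we attach the integers

$$r=\|x\|_1,\quad u=x^Tx',\quad t=r-u,\quad s=\|x'\|_1-u,\quad h=s+t=\|x-x'\|_1 .$$

The matrix $\tilde x-\tilde x'$ has $r^2-u^2=2ut+t^2$ entries equal to $1$, all in the support of $C(x)$. It has $2us+s^2$ entries equal to $-1$, of which $2us$ lie in that support. Hence

$$\omega_I=h,\qquad \omega_{C(x)}=d_1:=2uh+t^2,\qquad \omega_J=d:=d_1+s^2, \tag{2}$$

and $\|\tilde x-\tilde x'\|_{p^*}=d^{1/p^*}$. We shall need the inequalities

$$h^2/2\le d\le 2uh+h^2,\qquad d\le(r+s)^2, \tag{3}$$

$$d_1\ge 2r-1,\qquad d_1\ge r\min\{r,s\}. \tag{4}$$

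The bounds on $d$ in terms of $h$ follow from (2). The last bound in (3) holds because the union of the supports of $x$ and $x'$ has $r+s$ elements. For (4), write $d_1=t(r+u)+2us$. This is at least $2r$ if $t=0$ and at least $r^2-(r-1)^2$ if $t\ge1$, and it is always at least $tr+us\ge r\min\{r,s\}$.

Finally,

$$\|I\|_p=n^{1/p},\qquad \|C(x)\|_p\le(2nr)^{1/p},\qquad\|J\|_p=n^{2/p}. \tag{5}$$

Terms containing $C(x)$ are omitted when $x=0$.

## 3 Bounds on the stability radius

For a non-trivial problem, set

$$\phi=\phi_m(p)=\min_{x\in X\setminus P_m(A)}\ \max_{x'\in P_m(x,A)}\ \min_{k\in N_m}\frac{g_k(x,x',A_k)}{\|\tilde x-\tilde x'\|_{p^*}},\qquad \sigma=\min_{k\in N_m}\|A_k\|_p .$$

The theorem of [9] states that

$$\phi\le\rho\le\psi:=\min\{n^{2/p}m^{1/q}\phi_m(\infty),\ \sigma\}.$$

Note that $\phi_m(\infty)\le\phi_m(p)$.

For an inefficient solution $x$ and a weight matrix $W$, define

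$$\chi(x,W)=\|W\|_p\ \bigg\|\Big(\min_{k\in N_m}\frac{g_k(x,x',A_k)}{\omega_W(x,x')}\Big)_{x'\in P_m(x,A)}\bigg\|_{q,m}.$$

Our upper bound is

$$\chi=\min_{x\in X\setminus P_m(A)}\ \inf\big\{\chi\big(x,\ a_1I+a_2C(x)+a_3J\big):\ a_1,a_2,a_3\ge0,\ a_1+a_3>0\big\}.$$

To describe its distance from $\phi$, put

$$\gamma(h)=\min\big\{n^{1/p}h^{1-2/p},\ (n/h)^{2/p}\big\},\qquad \Gamma=\big\|\big(\gamma(\|y\|_1)\big)_{y\in\mathbf E^n\setminus\{0\}}\big\|_{q,m}.$$

Thus $\Gamma$ depends only on $n,m,p,q$. It is the $l_q$ norm of the $m$ largest entries of a list in which $\gamma(h)$ occurs $\binom nh$ times for each $h\in N_n$.

**Theorem 1.** *For all $n,m\in\mathbf N$, all $p,q\in[1,\infty]$ and every non-trivial problem $Z_m(A)$,*

$$\phi\le\rho\le\min\{\chi,\sigma\}.$$

*Moreover,*

$$\chi\le n^{2/p}m^{1/q}\phi_m(\infty), \tag{6}$$

$$\chi\le \big(n^{\theta}+(2n)^{1/p}\big)\,m^{1/q}\phi\le 3n^\theta m^{1/q}\phi, \tag{7}$$

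$$\chi\le 9\,\Gamma\phi. \tag{8}$$

By (6), the new upper bound never exceeds $\psi$. We begin with a lemma that holds for arbitrary weights.

**Lemma 1.** *For every inefficient solution $x$ and every weight matrix $W$ we have $\rho\le\chi(x,W)$.*

**Proof.** For $x'\in P_m(x,A)$, let $\delta(x')=\min_k g_k(x,x',A_k)/\omega_W(x,x')$, and let $k(x')$ be an index attaining this minimum. Let $\delta_k$ be the largest $\delta(x')$ with $k(x')=k$, or zero if there is no such $x'$. Different indices correspond to different solutions, so

$$\|W\|_p\,\|(\delta_1,\dots,\delta_m)\|_q\le\chi(x,W).$$

Let $B$ have entries $w_{ij}(1-2x_ix_j)$. Then $\|B\|_p=\|W\|_p$ and $g_k(x,x',B)=-\omega_W(x,x')<0$ for every $x'\ne x$. Fix $\varepsilon>0$ and put $A'_k=(\delta_k+\varepsilon)B$ for $k\in N_m$.

We claim that no $x'\in P_m(A)$ dominates $x$ in $Z_m(A+A')$. If $x'\in P_m(x,A)$, then for $k=k(x')$

$$g_k(x,x',A_k+A'_k)=(\delta(x')-\delta_k-\varepsilon)\,\omega_W(x,x')<0 .$$

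Otherwise $g_k(x,x',A_k)\le0$ for some $k$, and again $g_k(x,x',A_k+A_k')<0$.

Now either $x$ belongs to $P_m(A+A')$, or it is dominated in $Z_m(A+A')$ by a member of that set. In both cases $P_m(A+A')$ contains a solution outside $P_m(A)$. Hence $\rho\le\|A'\|_{pq}$, and it remains to let $\varepsilon\to0$. ∎

**Proof of Theorem 1.** The inequalities $\phi\le\rho\le\sigma$ are from [9], and we recall why they hold. If $\|A'\|_{pq}<\phi$, then by (1) every inefficient $x$ has an $x'$ with $g_k(x,x',A_k+A'_k)>0$ for all $k$. So $x$ stays inefficient, and $\rho\ge\phi$. Replacing a single cut $A_k$ by $\varepsilon\operatorname{diag}(1-2x_1,\dots,1-2x_n)$ makes a given inefficient $x$ the unique minimizer of criterion $k$, and hence efficient. Letting $\varepsilon\to0$ gives $\rho\le\sigma$.

Lemma 1 gives $\rho\le\chi$. To obtain (6), take $W=J$ and a solution $x$ attaining the outer minimum in $\phi_m(\infty)$.

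From now on, let $x$ attain the outer minimum in $\phi_m(p)$. Then

$$\min_{k\in N_m} g_k(x,x',A_k)\le\phi\, d^{1/p^*}\qquad\text{for all }x'\in P_m(x,A). \tag{9}$$

Next, we prove (7). For $\lambda>0$, put

$$V_\lambda=(1-\alpha)\lambda^\alpha I+\alpha\lambda^{\alpha-1}J,\qquad W=V_\lambda+(2r-1)^{-1/p}C(x).$$

Let $x'\neq x$. If $s\ge1$, we use $2/p^*\le1+\alpha$, the weighted arithmetic–geometric mean inequality, and the bounds $s\le h$ and $s^2\le d$ to get

$$s^{2/p^*}\le s^{1+\alpha}\le(1-\alpha)\lambda^\alpha s+\alpha\lambda^{\alpha-1}s^2\le\omega_{V_\lambda}.$$

If $d_1>0$, then $r\ge1$, and (4) gives

$$d_1^{1/p^*}=d_1^{-1/p}\,d_1\le(2r-1)^{-1/p}\,\omega_{C(x)}. \tag{10}$$

Since $d=d_1+s^2$ and the power $1/p^*$ is subadditive on positive numbers, it follows that $d^{1/p^*}\le\omega_W$. By (5) and $r\le 2r-1$, the second summand of $W$ has norm at most $(2n)^{1/p}$. So (9) yields

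$$\chi\le\big(\|V_\lambda\|_p+(2n)^{1/p}\big)\,m^{1/q}\phi\qquad\text{for every }\lambda>0. \tag{11}$$

For $\lambda=n^{1/p}$, the triangle inequality and (5) give

$$\|V_\lambda\|_p\le(1-\alpha)\lambda^{\alpha+1}+\alpha\lambda^{\alpha+1}=n^\theta .$$

Since $\theta\ge1/p$, both inequalities in (7) follow.

Finally, we prove (8). Take

$$W=n^{-1/p}I+(2nr)^{-1/p}C(x)+n^{-2/p}J .$$

By (5), $\|W\|_p\le3$. We show that

$$d^{1/p^*}\le3\gamma(h)\,\omega_W\qquad\text{for all }x'\ne x. \tag{12}$$

Denote the two terms in the definition of $\gamma(h)$ by $\gamma_1=n^{1/p}h^{1-2/p}$ and $\gamma_2=(n/h)^{2/p}$. The inequality $d\ge h^2/2$ gives

$$d^{1/p^*}=d^{-1/p}d\le 2\gamma_2\,n^{-2/p}d\le2\gamma_2\,\omega_W .$$

For $\gamma_1$ we consider two cases.

*Case 1: $u\le h$.* By (3), $d\le3h^2$. Hence

$$d^{1/p^*}\le3h^{2-2/p}=3\gamma_1n^{-1/p}h\le3\gamma_1\omega_W .$$

*Case 2: $u>h$.* Here $r\le2u$, $d\le3uh$ and $d_1\ge2uh$. Since $\gamma_1\ge(n/h)^{1/p}$,

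$$\gamma_1\omega_W\ge(n/h)^{1/p}(4nu)^{-1/p}\,2uh=2\cdot4^{-1/p}(uh)^{1/p^*}\ge\frac{2\,d^{1/p^*}}{4^{1/p}3^{1/p^*}}\ge\frac{d^{1/p^*}}2 .$$

This proves (12). By (9) and (12), the member of the family in $\chi(x,W)$ indexed by $x'$ is at most $3\phi\,\gamma(\|x-x'\|_1)$. Different solutions $x'$ give different nonzero Boolean vectors $(|x_i-x'_i|)_{i\in N_n}$. Therefore the family has $\|\cdot\|_{q,m}$-norm at most $3\phi\Gamma$, and (8) follows. ∎

## 4 Attainability of the bounds

By Theorem 1, $\rho=0$ whenever $\phi=0$. Let $K=K(n,m,p,q)$ be the supremum of $\rho/\phi$ over all non-trivial problems with $n$ variables, $m$ criteria and $\phi>0$. Let $K^0$ be the same supremum over the unconstrained problems, those with $X=\mathbf E^n$.

**Theorem 2.** *For all $n,m\in\mathbf N$ and $p,q\in[1,\infty]$,*

$$\frac{\Gamma}{3000}\le K^0\le K\le9\,\Gamma .$$

Thus no valid upper bound on $\rho$ has a worst-case ratio to $\phi$ that is smaller than that of $\chi$ by more than an absolute constant factor. We have not tried to optimize the constants.

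The examples come from the next two lemmas. Since $x_i=x_i^2$ on $\mathbf E^n$, we count linear terms as part of a quadratic form.

**Lemma 2.** *Let $1\le m'\le m$, and let $S_1,\dots,S_{m'}$ be disjoint nonempty subsets of $\mathbf E^n\setminus\{0\}$ such that every vector in $S_k$ has $\nu_k$ ones. Put $Y=\{0\}\cup S_1\cup\dots\cup S_{m'}$. Suppose that quadratic forms $\pi_0,\pi_1,\dots,\pi_{m'}$ take nonnegative integer values on $\mathbf E^n$ and satisfy the following conditions:*

- *the zero set of $\pi_0$ in $\mathbf E^n$ is $Y$;*
- *for $j,k\in N_{m'}$, the form $\pi_j$ is constant on $S_k$, and this constant is zero exactly when $j=k$.*

*Choose $M_k\in\operatorname{conv}\{\tilde x:x\in S_k\}$ for each $k$. Then there is a non-trivial problem with $X=\mathbf E^n$, $\phi=1$ and*

$$\rho\ge R:=\Big\|\Big(\nu_k^{2/p^*}\big/\|M_k\|_{p^*}\Big)_{k\in N_{m'}}\Big\|_q .$$

**Proof.** Put $L=(R+1)n^2$ and

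$$f^0_k(x)=\begin{cases}-\nu_k^{2/p^*-1}\|x\|_1-L\pi_k(x)&\text{if }k\le m',\\ -L\|x\|_1&\text{if }m'<k\le m.\end{cases}$$

Let $L'=L+2\max_{k,\,x\in\mathbf E^n}|f_k^0(x)|$, and choose $A$ so that $f_k=f_k^0+L'\pi_0$ on $\mathbf E^n$. Then

$$g_k(z,x,A_k)\ge L\qquad\text{for all }z\notin Y,\ x\in Y,\ k\in N_m. \tag{13}$$

All criteria vanish at $0$, and each criterion is constant on each $S_k$. For $x\in S_k$ we have

$$f_k(x,A_k)=-\nu_k^{2/p^*}=-\|\tilde x\|_{p^*}\ge-n^2,\qquad f_j(x,A_j)\le-L\quad(j\ne k). \tag{14}$$

A vector of $S_j$ cannot dominate a vector of $S_k$ with $k\ne j$, because it is worse in criterion $j$. Every vector of $Y\setminus\{0\}$ dominates $0$ and all $z\notin Y$. Hence $P_m(A)=Y\setminus\{0\}$. In the definition of $\phi$, the solution $0$ contributes $1$ by (14), and each $z\notin Y$ contributes at least $L/n^2>1$ by (13). So $\phi=1$.

Now let $\|A'\|_{pq}<R$. By (1), the perturbation changes each difference $g_k$ by less than $L$. By (13), all $z\notin Y$ stay inefficient.

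Suppose that $0$ becomes efficient, and let $x\in S_k$. By (14), $x$ is still strictly better than $0$ in every criterion $j\ne k$. Therefore $f_k(x,A_k+A'_k)\ge0$, that is, $\langle A'_k,\tilde x\rangle\ge\nu_k^{2/p^*}$. Taking a convex combination over $S_k$ and applying Hölder's inequality, we obtain

$$\|A'_k\|_p\|M_k\|_{p^*}\ge\nu_k^{2/p^*},\qquad k\in N_{m'}.$$

This gives $\|A'\|_{pq}\ge R$, a contradiction. Hence $\rho\ge R$. ∎

**Lemma 3.** *Let $\nu,Q\ge1$ and $b\ge0$ be integers with $2b\le\nu$ and $\nu Q\le n$. Let $Q_1,\dots,Q_b\in N_Q$ satisfy $m':=Q_1\cdots Q_b\le m$. Then*

$$K^0\ge (m')^{1/q}\,\bigg\|\bigg(\Big(\frac{\nu+2b}{\nu^2}\Big)^{1/p^*}Q^{-1/p},\ \ Q^{-2/p}\bigg)\bigg\|_{p^*}^{-1}. \tag{15}$$

*In addition,*

$$K^0\ge n^{1/p},\qquad K^0\ge\tfrac12\min\{m,2^n-1\}^{1/q}. \tag{16}$$

**Proof.** Arrange $\nu Q$ of the variables in $\nu$ groups $(x_{i,v})_{v\in\mathbf Z_Q}$, $i\in N_\nu$, and put $z_i=\sum_vx_{i,v}$. For $i\in N_b$, call the groups $i$ and $b+i$ *linked*, and let $T_i=\{0,\dots,Q_i-1\}\subseteq\mathbf Z_Q$.

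For each of the $m'$ tuples $\tau\in T_1\times\dots\times T_b$, let $S_\tau$ consist of the vectors with the following properties:

- group $i$ contains exactly one $1$, at some position $v_i$, for each $i\in N_\nu$;
- the variables outside the groups are zero;
- $v_{b+i}-v_i=\tau_i$ in $\mathbf Z_Q$ for all $i\in N_b$.

For $T\subseteq\mathbf Z_Q$, put $\beta_i(T)=\sum_{w-v\notin T}x_{i,v}\,x_{b+i,w}$. Define

$$\pi_\tau=\sum_{i\in N_b}\beta_i(\{\tau_i\}),\qquad \pi_0=\sum_{i\in N_\nu}\big(z_i(z_i-1)+(z_i-z_1)^2\big)+\sum_{i\in N_b}\beta_i(T_i)+z',$$

where $z'$ is the sum of the variables outside the groups. The form $\pi_0$ vanishes exactly at $0$ and on the sets $S_\tau$. On $S_{\tau'}$, the form $\pi_\tau$ equals the number of indices $i$ with $\tau_i\ne\tau'_i$. So Lemma 2 applies.

Let $M_\tau$ be the mean of $\tilde x$ over $S_\tau$. For a uniformly random $x\in S_\tau$, each $v_i$ is uniform, and the positions in two distinct unlinked groups are independent. Hence $M_\tau$ has $(\nu+2b)Q$ entries equal to $1/Q$ in its diagonal and linked blocks. Its other nonzero entries equal $1/Q^2$, and there are at most $\nu^2Q^2$ of them. The $l_{p^*}$ norms of these two parts are $(\nu+2b)^{1/p^*}Q^{-1/p}$ and at most $\nu^{2/p^*}Q^{-2/p}$, respectively. Lemma 2 now gives (15).

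For $\nu=1$, $b=0$ and $Q=n$, the only mean is $I/n$, whose $l_{p^*}$ norm is $n^{-1/p}$. This gives the first inequality in (16).

For the second inequality, let $j=\min\{n,\lfloor\log_2(m+1)\rfloor\}$. Let $Y$ consist of the Boolean vectors supported on $N_j$, and put $\pi_0=\sum_{i>j}x_i$. Take the singletons $S_y=\{y\}$, $y\in Y\setminus\{0\}$, with the forms

$$\pi_y(x)=\sum_{i,i':\ y_i=y_{i'}=1}(x_i-x_{i'})^2+\sum_{i:\ y_i=0}x_i .$$

The form $\pi_y$ vanishes only at $0$ and $y$. (This is an instance of the known adjacency of all vertices of the Boolean quadric polytope [11].) The number $m'=2^j-1$ of singletons satisfies $\frac12\min\{m,2^n-1\}\le m'\le m$, and Lemma 2 gives $K^0\ge(m')^{1/q}$. ∎

**Proof of Theorem 2.** The upper bound follows from (8). For the lower bound, we first estimate $\gamma(h)$ for $1\le h\le n/32$. Put

$$\eta=n/h,\qquad b=4h,\qquad\nu=2b,\qquad Q=\lfloor\eta/8\rfloor\ge4 .$$

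Then $\nu Q\le n$ and $\eta<8(Q+1)\le10Q$. Hence $Q^4\ge64Q>6\eta$, and

$$Q^b\ge(6n/h)^h\ge2^h\tbinom nh .$$

The numbers $Q_i$ can be chosen so that $\frac12\min\{m,Q^b\}\le m'\le m$. Indeed, if $m\ge Q^b$, take them all equal to $Q$. If $Q^j\le m<Q^{j+1}$ with $j<b$, take $j$ of them equal to $Q$, one equal to $\lfloor m/Q^j\rfloor$, and the rest equal to $1$.

We have $(\nu+2b)/\nu^2=1/b$ and $\gamma(h)=\min\{h^{1/p^*}\eta^{1/p},\eta^{2/p}\}$. Therefore (15) gives

$$K^0\ge\tfrac14\min\{m,Q^b\}^{1/q}\min\{b^{1/p^*}Q^{1/p},Q^{2/p}\}\ge\tfrac1{400}\min\big\{m,2^h\tbinom nh\big\}^{1/q}\,\gamma(h). \tag{17}$$

Consider the vectors $y$, at most $m$ in number, that supply the entries of $\Gamma$. Let $F_1$ contain those with $\|y\|_1\le n/32$, and let $F_2$ contain the others. For $q<\infty$, inequality (17) yields

$$\sum_{y\in F_1}\gamma(\|y\|_1)^q\le(400K^0)^q\bigg(\frac{|F_1|}m+\sum_{h\ge1}2^{-h}\bigg)\le2\,(400K^0)^q .$$

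So $F_1$ contributes a vector of $l_q$ norm at most $800K^0$. For $q=\infty$ this follows from (17) directly.

On $F_2$ we have $\gamma(\|y\|_1)\le32^2$, and $|F_2|\le\min\{m,2^n-1\}$. By (16), $F_2$ contributes a vector of $l_q$ norm at most $2048K^0$. The triangle inequality gives $\Gamma\le2848K^0$. ∎

When there are no more criteria than variables, the answer takes a simple form.

**Corollary 1.** *If $m\le n$, then for all $p,q\in[1,\infty]$*

$$\frac{n^\theta m^{1/q}}{6000}\le K^0\le K\le3n^\theta m^{1/q}.$$

**Proof.** By (7) and Theorem 2, it suffices to find $h$ with $\binom nh\ge n$ and $\gamma(h)\ge n^\theta/2$. If $p\le2$ or $n\le2$, take $h=1$, for which $\gamma(1)=n^{1/p}$. Otherwise take $h=\lceil n^{1/p}\rceil\le n-1$. Then $n^{1/p}\le h\le2n^{1/p}$, so both terms in $\gamma(h)$ are at least $n^\theta/2$. ∎

The next corollary shows that the new bound can be exact while the bound of [9] is too large by a power of $n$.

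**Corollary 2.** *For $n\ge2$, $m=1$ and any $p,q\in[1,\infty]$, there is an unconstrained problem with*

$$\phi=1,\qquad\rho=\chi=n^{1/p},\qquad\psi=n^{2/p}.$$

**Proof.** Take the problem used for the first inequality in (16). Its matrix is $A_1=L'(J-I)-I$, its efficient solutions are the unit vectors, and $\phi=1$. We have $n^{1/p}\le\rho\le\chi\le\chi(0,I)=n^{1/p}$. By (13), also $\phi_1(\infty)=1$. Since $\sigma\ge L'\ge n^2$, we get $\psi=n^{2/p}$. ∎

We finish with the leading constant. With the convention $0^0=1$, put

$$\kappa_p=\big(\alpha^\alpha(1-\alpha)^{1-\alpha}\big)^{1/p^*}.$$

In particular, $\kappa_p=1$ for $p\le2$ and for $p=\infty$.

**Theorem 3.** *Fix $p,q\in[1,\infty]$ and let $n\to\infty$. Suppose that either*

*(i) $2<p<\infty$ and $m=m(n)$ satisfies $\log m=o(n^{1/p}\log n)$, or*

*(ii) $m=1$.*

*Then both $K$ and $K^0$ equal $(\kappa_p+o(1))\,n^\theta m^{1/q}$.*

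**Proof.** (i) Here $0<\alpha<1$ and $\alpha p^*=2-p^*$. Define $\mu>0$ by $\mu^{p^*}=\alpha/(1-\alpha)$. Then

$$1+\mu^{p^*}=(1-\alpha)^{-1},\qquad \kappa_p=\mu^\alpha(1-\alpha)^{1/p^*}.$$

For the upper bound, use (11) with $\lambda=\mu n^{1/p}$. The diagonal entries of $V_\lambda$ are $(1+o(1))(1-\alpha)\lambda^\alpha$, and its other entries are $\alpha\lambda^{\alpha-1}$. Since $(p^*-1)p=p^*$,

$$\|V_\lambda\|_p^p\sim n^{1+\alpha}\big((1-\alpha)^p\mu^{\alpha p}+\alpha^p\mu^{(\alpha-1)p}\big)=n^{1+\alpha}(1-\alpha)^p\mu^{\alpha p}(1+\mu^{p^*})=(\kappa_pn^\theta)^p .$$

The remaining term $(2n)^{1/p}$ in (11) is $o(n^\theta)$.

For the lower bound, take

$$\nu=\lceil\mu n^{1/p}\rceil,\qquad Q=\lfloor n/\nu\rfloor\sim n^{1/p^*}/\mu,\qquad H=\lfloor\sqrt Q\rfloor .$$

For large $n$ we have $H\ge2$. Let $j\ge0$ be the least integer with $m\le QH^j$. Put $b=j+1$, $Q_1=\dots=Q_j=H$ and $Q_b=\lfloor m/H^j\rfloor$.

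If $j=0$, then $m'=m$. Otherwise $m/H^j>Q/H\ge\sqrt Q$, so $(1-Q^{-1/2})m\le m'\le m$. In both cases $H^j\le m$, so the assumption on $m$ gives $b=o(\nu)$. Hence Lemma 3 applies for large $n$. The $p^*$-th power of the norm in (15) is asymptotic to

$$\nu^{-1}Q^{1-p^*}+Q^{2-2p^*}\sim n^{-2/p}\mu^{p^*-2}(1+\mu^{p^*})=(\kappa_pn^\theta)^{-p^*}.$$

This proves (i).

(ii) For $p=\infty$, Theorem 1 gives $\rho=\phi$. The range $2<p<\infty$ is covered by (i). Let $p\le2$, so that $2/p^*\le1$. By (16), $K^0\ge n^{1/p}$, and only the upper bound remains.

Let $x$ attain the outer minimum in $\phi$, and let $d_*$ be the least value of $d$ over $x'\in P_1(x,A)$. All these solutions have the same objective value, so $g_1(x,x',A_1)=\phi\,d_*^{1/p^*}$ for each of them. By Lemma 1, $\rho\le\|W\|_p\,\phi$ for every weight matrix $W$ such that

$$\omega_W(x,x')\ge d_*^{1/p^*}\qquad\text{for all }x'\in P_1(x,A). \tag{18}$$

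Fix $\varepsilon\in(0,1/2)$ and put $r_0=4\varepsilon^{-4}$. We construct $W$ in three cases.

*Case 1: $r\le\varepsilon\sqrt{d_*}$.* By (3), $h\ge s\ge\sqrt d-r\ge(1-\varepsilon)\sqrt{d_*}$. So $W=(1-\varepsilon)^{-1}I$ satisfies (18), and its norm is $(1-\varepsilon)^{-1}n^{1/p}$.

*Case 2: $\varepsilon\sqrt{d_*}<r\le r_0$.* Put

$$w_{ij}=\begin{cases}r_0/\varepsilon&\text{if }x_i=x_j=1,\\ (2r+1)^{-1/p}&\text{if }x_i\ne x_j,\text{ or if }i=j\text{ and }x_i=0,\\ 0&\text{otherwise.}\end{cases}$$

If $t\ge1$, then $\omega_W\ge r_0/\varepsilon\ge\sqrt{d_*}$. If $t=0$, then

$$\omega_W=(2r+1)^{1/p^*}s\ge(2rs+s^2)^{1/p^*}=d^{1/p^*}.$$

Thus (18) holds, and $\|W\|_p^p\le n+r_0^2(r_0/\varepsilon)^p$.

*Case 3: $r>\varepsilon\sqrt{d_*}$ and $r>r_0$.* Put

$$W=\varepsilon I+(1+\varepsilon)(2r-1)^{-1/p}C(x).$$

If $s\le\varepsilon r$, then (4) gives $s^2\le\varepsilon d_1$. So $d\le(1+\varepsilon)d_1$, and (10) yields $d^{1/p^*}\le\omega_W$. If $s>\varepsilon r$, then (4) gives $d_1\ge\varepsilon r^2$. Using $r^{1/p}\ge\sqrt r\ge2\varepsilon^{-2}$, we get

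$$\omega_W\ge\tfrac\varepsilon2\,r^{1/p}\,r^{2/p^*}\ge\varepsilon^{-1}r^{2/p^*}\ge d_*^{1/p^*}.$$

Thus (18) holds again. By (5) and $2r/(2r-1)\le1+\varepsilon$, we have $\|W\|_p\le(\varepsilon+(1+\varepsilon)^2)\,n^{1/p}$.

The three estimates are uniform over all problems. Hence

$$\limsup_{n\to\infty}K\,n^{-1/p}\le\max\{(1-\varepsilon)^{-1},\ \varepsilon+(1+\varepsilon)^2\},$$

and letting $\varepsilon\to0$ completes the proof. ∎
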